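\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\op{{\mathrm{op}}}
\def\tr{\operatorname{tr}}
\def\Var{\operatorname{Var}}

\title{The effective dimension governs Gaussian importance sampling of convex rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a small Gaussian probability $p=\P(Y\in A)$ by importance sampling with the optimal Gaussian density, which has the mean $\mu_A$ and covariance $\Sigma_A$ of $Y$ given $Y\in A$. Beh, Flayac, Morio and Simatos proved that any diverging sample size ensures consistency when $A$ is a half-space. They asked what happens for other sets, and conjectured that Monte Carlo may nonetheless converge faster. We show that the relevant quantity for convex sets is the effective dimension $\tau=\tr(I-\Sigma_A)$. For every convex set, whatever $p$ and the dimension, the Kullback--Leibler divergence between the conditional law and the optimal Gaussian is at most $\tau$, and $e^{O(\tau)}$ samples suffice. This is a dimension-free form of the entropic slicing theorem. Conversely, for \emph{every} polyhedron with $m$ facets, \emph{every} Gaussian density requires $e^{c\tau/\log^5(2m)}$ samples. We then prove the conjecture for a class of convex sets containing half-spaces: Monte Carlo takes over when $\log(np)$ is of order $\sqrt{\log(1/p)}$. An explicit scale mixture with the same parameters removes this defect. Without convexity, the optimal Gaussian can be worse than Monte Carlo by any power of $p$.
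\end{abstract}

\section{Introduction}

\subsection{Gaussian importance sampling beyond the hyperplane case}

Let $Y\in\R^d$ have the standard Gaussian density $f$, let $A\subset\R^d$ have indicator function $\xi_A$, and let $p=\P(Y\in A)>0$. Write $f|_A=f\xi_A/p$ and let $Y_A\sim f|_A$. Given an auxiliary density $g$, the importance sampling estimator $\hat p$ of $p$ satisfies
\[
\frac{\hat p}{p}=\frac1n\sum_{i=1}^n\ell_A(X_i),\qquad X_i\sim g\ \text{i.i.d.},\qquad \ell_A=\frac{f|_A}{g}.
\]
The choice $g=f$ gives the Monte Carlo estimator $\hat p^{\mathrm{MC}}$. Among Gaussian densities, the Kullback--Leibler (KL) divergence $D(f|_A,g)=\E\log\ell_A(Y_A)$ is smallest for the density $g_A$ with mean $\mu_A=\E Y_A$ and covariance $\Sigma_A=\Var(Y_A)$. This is the density that the Gaussian cross-entropy method tries to learn.

How many samples does $g_A$ need when $p\to0$? Beh, Flayac, Morio and Simatos~\cite{BFMS} showed that $D(f|_A,g_A)\to\frac12\log(2\pi/e)$ for half-spaces, so that $n\to\infty$ is enough, against $np\to\infty$ for Monte Carlo. They left open whether other sets enjoy such an improvement. Having observed that the weights have very few moments, they also conjectured that $\hat p^{\mathrm{MC}}$ may converge faster than $\hat p$ when both converge.

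Earlier work covers three situations. High-dimensional analyses of $g_A$ and of the cross-entropy method keep $p$ bounded away from zero~\cite{BMS,BSS}. When $p\to0$, large deviations theory gives logarithmically efficient densities~\cite{SB}, and the recent works~\cite{LRSS,WKT} obtain bounded relative error, on an event of high probability, for smooth boundaries with a single non-degenerate design point. Finally, if $A$ is convex then $f|_A$ is log-concave, so $D(f|_A,g_A)\leq Cd$ by the slicing theorem~\cite{KL} in its entropic form~\cite{BM}. The optimal constant $C=\frac12\log(2\pi/e)$ is obtained in the preprint~\cite{OAI}. This last bound is uniform in $p$, but it is empty in high dimension, since $D(f|_A,g_A)\leq\log(1/p)$ always holds. Nor does it say which sets are difficult.

In this paper we identify the parameter which decides the matter:
\[
\tau=\tr(I-\Sigma_A).
\]
We prove that $D(f|_A,g_A)\leq\tau$ for all convex sets, and that this can be reversed for each polyhedron, up to a polylogarithmic factor in the number of facets (Theorem~\ref{thm:main}). The same bounds hold for the logarithm of the minimal sample size (Theorem~\ref{thm:size}). No smoothness and no relation between $d$ and $p$ is assumed. We also show that on convex sets $g_A$ is never less consistent than Monte Carlo (Theorem~\ref{thm:MC}), we prove the conjecture (Theorem~\ref{thm:speed}), and we give a remedy (Theorem~\ref{thm:mixture}). As in~\cite{BFMS}, the auxiliary density is given: the cost of learning $\mu_A$ and $\Sigma_A$ is not studied.

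\subsection{Triangular setting and effective dimension}

Asymptotic statements refer to the triangular setting of~\cite{BFMS}: $d$, $A$, $g$ and $n$ depend on a hidden index, and $n\to\infty$. The estimator is \emph{consistent} if $\hat p/p\Rightarrow1$. By~\cite[Theorem~1]{BFMS}, which refines~\cite{CD},
\begin{equation}\label{eq:NSC}
\hat p\text{ is consistent}\iff \ell_A(Y_A)/n\Rightarrow0.
\end{equation}
We abbreviate $L=\log(1/p)$ and $D=D(f|_A,g_A)$. If $\lambda_i$ are the eigenvalues of $\Sigma_A$, a direct computation (see~\cite[Section~3.1]{BFMS}) gives
\begin{equation}\label{eq:gain}
L-D=K:=\frac12\lVert\mu_A\rVert^2+\frac12\sum_i(\lambda_i-1-\log\lambda_i).
\end{equation}
When $A$ is convex we have $0<\lambda_i\leq1$ by (T1) below. Thus $\tau=\sum_i(1-\lambda_i)$ is a soft count of the directions constrained by $A$, and we call it the \emph{effective dimension}. It is at most $k$ if $A$ depends on $k$ linear forms, but it can be bounded without any such structure. The same trace is the effective dimension of linear Gaussian inverse problems in~\cite{APSS}. For symmetric $A$, $p\tau$ is, up to normalization, the total convex influence studied in~\cite{DNS}.

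\subsection{Notation and tools}

The letters $c,C$ denote positive universal constants which may change from line to line, $\lVert\cdot\rVert$ is the Euclidean or Hilbert--Schmidt norm, and $u\ll v$ means $u/v\to0$. The letter $G$ denotes a standard Gaussian vector, and $X\sim g$. Convex sets are taken closed. We use the following known facts.

\begin{itemize}
\item[(T1)] If $Z\sim e^{-W}$ with $W-\kappa\lVert\cdot\rVert^2/2$ convex, $\kappa>0$, then $\Var u(Z)\leq\kappa^{-1}\E\lVert\nabla u(Z)\rVert^2$~\cite{BrL}.
\item[(T2)] A non-negative log-concave variable $S$ with mean $b$ is dominated in the convex order by the exponential variable with mean $b$~\cite[Chapter~4]{BP}. Hence $\Var S\leq b^2$, $\E e^{S/(2b)}\leq2$ and $\E\log S\geq\log b-1$.
\item[(T3)] If $Z$ is log-concave and isotropic (centered, with covariance $I$), then $(\E\lVert BZ\rVert^q)^{1/q}\leq C(\lVert B\rVert+q\lVert B\rVert_\op)$ for all matrices $B$ and $q\geq1$. This is Paouris' inequality, see~\cite{ALLOPT}.
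\item[(T4)] If $Z\in\R^d$ is log-concave and isotropic and $u$ is $1$-Lipschitz, then $\E e^{(u(Z)-\E u(Z))/\psi}\leq3$, with $\psi=C\sqrt{\log(2d)}\geq 1$. This combines~\cite{Kla} with~\cite{BL}.
\item[(T5)] If $Z$ is log-concave and $Q$ is a polynomial of degree at most two, then $(\E Q(Z)^2)^{1/2}\leq C\,\E|Q(Z)|$~\cite{CW}.
\item[(T6)] If $\nu$ is log-concave, then $D(\cdot,\nu)$ is convex along geodesics of the Wasserstein distance $W_q$, for every $q>1$~\cite[Sections~9.3--9.4]{AGS}.
\end{itemize}

\section{The effective dimension governs the KL divergence}

\subsection{A two-sided, dimension-free estimate}

\begin{theorem}\label{thm:main}
For every $d$ and every convex set $A\subset\R^d$ with $p>0$,
\begin{equation}\label{eq:upper}
D(f|_A,g_A)\leq\tau.
\end{equation}
If moreover $A$ is an intersection of $m$ half-spaces and $\tau\geq1$, then
\begin{equation}\label{eq:lower}
D(f|_A,g_A)\geq\frac{c\,\tau}{\log^5(2m)}.
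\end{equation}
\end{theorem}

In~\cite{BFMS} the question of general sets is phrased as whether $K\sim L$. By Theorem~\ref{thm:main}, this holds for all convex sets with $\tau\ll L$. Note that an eigenvalue of $\Sigma_A$ contributes at most one unit to the bound, however small it is.

Neither inequality can be improved much. For $A=[\alpha,\infty)^k$ and $\alpha\to\infty$, the half-space computation of~\cite{BFMS} gives $D/\tau\to\frac12\log(2\pi/e)\approx0.419$. For the cube $[-a,a]^d$ with $p=1/2$, we have $D\leq\log2$ while $\tau$ is of order $\log d$, so at least one logarithm is needed in~\eqref{eq:lower}.

We first record a description of the weights which is used throughout.

\begin{lemma}\label{lem:weights}
Let $A$ be convex and $g=g_A$. Put $U(y)=\mu_A^\top(y-\mu_A)$ and $R(y)=\lVert(\Sigma_A^{-1}-I)^{1/2}(y-\mu_A)\rVert$. On $A$,
\[
\log\ell_A=D-U+\tfrac12(R^2-\tau)\qquad\text{and}\qquad U\geq-\tau.
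\]
\end{lemma}

\begin{proof}
Expanding the two densities shows that $\log\ell_A+U-R^2/2$ is constant on $A$. The constant is identified from $\E U(Y_A)=0$ and $\E R(Y_A)^2=\tau$.

Next, fix $y\in A$. For $0<s\leq1$ the set $y+s(A-y)$ is contained in $A$, so $s^d\int_Af(y+s(x-y))\,\d x\leq p$, with equality at $s=1$. Differentiating at $s=1$ gives $0\leq d-\E[Y_A^\top(Y_A-y)]=\tau+U(y)$.
\end{proof}

\subsection{Upper bound: Gaussian transport}

Inequality~\eqref{eq:upper} is the case $\pi=f|_A$ of the next result, which also covers Bayesian posteriors with a Gaussian prior and a log-concave likelihood.

\begin{proposition}\label{prop:upper}
Let $\pi=e^{-W}$ be a probability density with $W-\lVert\cdot\rVert^2/2$ convex. Let $\Sigma$ be its covariance and $g_\pi$ the Gaussian density with the same mean and covariance. Then $D(\pi,g_\pi)\leq\tau:=\tr(I-\Sigma)$.
\end{proposition}

We use the Brenier map from the Gaussian law to a suitable linear image of $\pi$, as Kipp and Milman~\cite{KM} do in their proof of the slicing theorem. Third-derivative estimates of the kind below go back to~\cite{KK,Kol}. The additional point is to keep the term containing the Hessian of the target potential. Combined with the Poincar\'e inequality, it cancels the dimension and leaves $\tau$.

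\begin{proof}
\emph{Step 1: regularization.} Let $Z\sim\pi$, which we may take centered. Replacing $Z$ by $\sqrt{1-\varepsilon}Z+\sqrt\varepsilon G$, with $G$ independent, multiplies $\tau$ by $1-\varepsilon$ and makes $W$ smooth with $I\preceq\nabla^2W\preceq\varepsilon^{-1}I$. Since the KL divergence is jointly lower semicontinuous, it suffices to treat this case. The Brenier map from $f$ to any invertible linear image of $\pi$ is then smooth~\cite{Fig}. By Caffarelli's theorem~\cite{Caf}, applied to the map and to its inverse, its Jacobian matrix is bounded above and below by positive multiples of $I$.

\emph{Step 2: choice of the linear image.} As the coupling of $Z$ and $G$ varies, the matrices $M=\E[ZG^\top]$ form a compact convex set. It contains a positive definite matrix, given by the Brenier coupling. Take a coupling whose matrix $M_*$ maximizes the determinant, and let $B=M_*^{-1}$. The first-order condition is $\tr(BM)\leq\tr(BM_*)$ for all $M$ in the set, so this coupling maximizes $\E[G^\top BZ]$. Therefore $BZ=\nabla\phi(G)$, with $\nabla\phi$ the Brenier map. Let $H=\nabla^2\phi$; from now on functions are evaluated at $G$ inside expectations. Gaussian integration by parts gives
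\[
\E H=\E[BZG^\top]=I.
\]
Let $e^{-V}$ be the density of $BZ$, let $S=B\Sigma B^\top$ be its covariance, and let $\Gamma=(BB^\top)^{-1}$. Then $\nabla^2V\succeq\Gamma$ and $\tr(\Gamma S)=d-\tau$. By (T1) for $G$, we have $S\preceq\E H^2$. Also $\E H^2\succeq(\E H)^2=I$, so $\E H^4\succeq(\E H^2)^2\succeq\E H^2$. Consequently
\begin{equation}\label{eq:curvature}
\E\tr\big(\nabla^2V(\nabla\phi)\,H^{k}\big)\geq\tr(\Gamma S)=d-\tau\qquad\text{for }k=2,4.
\end{equation}

\emph{Step 3: two energy estimates.} The change of variables formula reads $\log\det H=V(\nabla\phi)-\lVert x\rVert^2/2+\text{const}$. Differentiating it twice yields, entrywise,
\begin{equation}\label{eq:MA}
\mathcal AH=Q+H\,\nabla^2V(\nabla\phi)\,H-I,
\end{equation}
where
\[
\mathcal Au=\tr(H^{-1}\nabla^2u)-\nabla V(\nabla\phi)^\top\nabla u,\qquad Q_{ab}=\tr(H^{-1}\partial_aH\,H^{-1}\partial_bH).
\]
Since $fH^{-1}=e^{-V(\nabla\phi)}\operatorname{cof}H$ and the cofactor matrix is divergence free, $f\mathcal Au=\operatorname{div}(fH^{-1}\nabla u)$.

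To justify integrating by parts, take the trace of~\eqref{eq:MA} and integrate it against $\chi^2f$, where $0\leq\chi\leq1$ is a smooth cutoff. With constants depending on $\pi$, we have $\lVert\nabla H\rVert^2\leq C_\pi\tr Q$, and hence
\[
\E[\chi^2\tr Q]\leq d+C_\pi\sup\lVert\nabla\chi\rVert\,(\E[\chi^2\tr Q])^{1/2}.
\]
Thus $\E\lVert\nabla H\rVert^2<\infty$, and the cutoff terms vanish as $\chi\uparrow1$ with $\sup\lVert\nabla\chi\rVert\to0$. We may therefore test~\eqref{eq:MA} against $I$ and against $H^2$. With $v=\E\lVert H-I\rVert^2=\E\tr H^2-d$, inequality~\eqref{eq:curvature} gives
\begin{align}
\E\tr Q&\leq\tau,\label{eq:E0}\\
\E\Big[\tr(H^2Q)+\sum_{a,b}(H^{-1})_{ab}\tr\big(\partial_a(H^2)\,\partial_bH\big)\Big]&\leq v+\tau.\label{eq:E2}
\end{align}

At a given point, use an orthonormal basis in which $H=\operatorname{diag}(h_i)$. The integrand in~\eqref{eq:E2} equals
\[
\sum_{a,i,j}\Big(\frac{h_a^2}{h_ih_j}+\frac{h_i+h_j}{h_a}\Big)(\partial_{aij}\phi)^2\geq3\lVert\nabla H\rVert^2.
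\]
Here we averaged the coefficient over the permutations of $(a,i,j)$ and used the arithmetic--geometric mean inequality. By (T1), $v\leq\E\lVert\nabla H\rVert^2$. So $3v\leq v+\tau$, that is, $v\leq\tau/2$.

In the same basis, since the logarithmic mean dominates the geometric mean,
\[
\lVert\nabla\log H\rVert^2=\sum_{a,i,j}\Big(\frac{\log h_i-\log h_j}{h_i-h_j}\Big)^2(\partial_{aij}\phi)^2\leq\sum_{a,i,j}\frac{(\partial_{aij}\phi)^2}{h_ih_j}=\tr Q,
\]
the quotient being $1/h_i$ when $h_i=h_j$. By (T1) and~\eqref{eq:E0}, $\E\lVert\log H-\E\log H\rVert^2\leq\tau$.

\emph{Step 4: conclusion.} The quantity $D(\pi,g_\pi)$ is the entropy of $g_\pi$ minus that of $\pi$, and it is affine invariant. Hence
\[
D(\pi,g_\pi)=\tfrac12\log\det S-\E\tr\log H.
\]
The first term is at most $\frac12(\tr S-d)\leq v/2\leq\tau/4$. For the second, $h\log h\geq h-1$ gives $\E\tr(H\log H)\geq0$. As $\E H=I$, it follows that
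\[
-\E\tr\log H\leq\E\tr\big[(H-I)(\log H-\E\log H)\big]\leq\sqrt{v\tau}\leq\tau/\sqrt2.
\]
Since $1/4+1/\sqrt2<1$, the proof is complete.
\end{proof}

\subsection{Lower bound: flat facets remain visible through noise}

We observe the conditional vector through Gaussian noise of precision $t$, as in Eldan's stochastic localization~\cite{Eld}. If the vector were Gaussian, the effective dimension of the posterior law would be $\tau/(1+t)$. We show that flat facets keep it above roughly $\tau/\sqrt t$, and the difference is paid for in KL divergence. The starting point is a decomposition of $\tau$ over facets, of the kind used in~\cite{DNS} to bound the influence of polytopes.

Let $A$ be an intersection of $m$ half-spaces. The directions orthogonal to all the normals contribute neither to $D$ nor to $\tau$, so we assume $d\leq m$. The vector $Z=\Sigma_A^{-1/2}(Y_A-\mu_A)$ is isotropic. Its density is $\nu=e^{-W}\xi_P$, where $W$ is quadratic with Hessian $\Sigma_A$ and
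\[
P=\{z:s_j(z)\geq0\text{ for all }j\},\qquad s_j(z)=b_j-u_j^\top z,\quad\lVert u_j\rVert=1,\quad b_j>0.
\]
We discard redundant constraints. Let $F_j$ be the facet $P\cap\{s_j=0\}$, let $\sigma_j$ be the surface integral of $\nu$ over $F_j$, and let $Z_j$ have density $\nu/\sigma_j$ on $F_j$.

Fix $t>0$ and let $G$ be independent of all other variables. Denote by $a(y)$ and $\Lambda(y)$ the mean and covariance of $Z$ given $Z+G/\sqrt t=y$, and set
\[
\beta_j(y)=s_j(a(y))>0,\qquad\Delta_t=\frac{I}{1+t}-\E\Lambda(Z+G/\sqrt t).
\]
Comparison with the best linear estimator of $Z$ shows that $\Delta_t\succeq0$. By the I--MMSE identity~\cite{GSV}, $\frac12\int_0^t\tr\Delta_s\,\d s$ is the KL divergence between the law of $Z+G/\sqrt t$ and $N(0,(1+1/t)I)$. The data processing inequality then gives
\begin{equation}\label{eq:mmse}
D\geq\frac12\int_0^\infty\tr\Delta_t\,\d t.
\end{equation}

\begin{lemma}\label{lem:facets}
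We have $\tau=\sum_j\sigma_jb_j$ and, for every $t>0$,
\[
\sum_j\sigma_j\,\E\beta_j(Z_j+G/\sqrt t)\leq\frac{\tau}{1+t}+(1+t)\tr\Delta_t.
\]
\end{lemma}

\begin{proof}
The first identity is the divergence theorem on $P$ for the field $z\,\nu(z)$.

Let $\gamma$ and $\rho$ be the densities of $G/\sqrt t$ and of $Z+G/\sqrt t$. The posterior density is $\nu_y(z)=\nu(z)\gamma(y-z)/\rho(y)$, and its potential has Hessian $\Sigma_A+tI$ on $P$. The divergence theorem for the field $(z-a(y))\nu_y(z)$ gives
\[
\tr\big(I-(\Sigma_A+tI)\Lambda(y)\big)=\sum_j\beta_j(y)\int_{F_j}\nu_y.
\]
Integrate this against $\rho(y)\,\d y$. The right-hand side becomes the sum in the statement. The left-hand side becomes $\tau/(1+t)+\tr((\Sigma_A+tI)\Delta_t)$, and we conclude with $\Sigma_A\preceq I$ and $\Delta_t\succeq0$.
\end{proof}

The key estimate says that even if the signal lies on a facet, the posterior mean stays away from it.

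\begin{lemma}\label{lem:key}
If $t\geq1$ and $\sigma_jb_j\geq1/(2m)$, then
\[
\E\beta_j(Z_j+G/\sqrt t)\geq\frac{c\,b_j}{\sqrt t\,\log^{5/2}(2mt)}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: two properties of $\beta_j$.} Under $\nu_y$, the variable $s_j$ is non-negative and log-concave with mean $\beta_j(y)$. So (T2) gives $u_j^\top\Lambda u_j\leq\beta_j^2$. Moreover $\nabla a=t\Lambda$, and $\Lambda\preceq I/t$ by (T1). Therefore $\lVert\nabla\beta_j\rVert=t\lVert\Lambda u_j\rVert\leq\sqrt t\,\beta_j$, which means that
\begin{equation}\label{eq:lip}
\log\beta_j\text{ is }\sqrt t\text{-Lipschitz}.
\end{equation}
By (T2) again, $\E\exp\{s_j(Z)/(2\beta_j(Z+G/\sqrt t))\}\leq2$. Hence, if $\tilde Z$ has any law $\omega$, the Gibbs variational inequality for the pair $(\tilde Z,G)$ gives
\begin{equation}\label{eq:gibbs}
\E\,\frac{s_j(\tilde Z)}{\beta_j(\tilde Z+G/\sqrt t)}\leq2D(\omega,\nu)+2\log2.
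\end{equation}
We now construct a $\tilde Z$ which is close to $Z_j$, is not too close to the facet, and has small divergence from $\nu$.

\emph{Step 2: thickening the facet.} Let $\varepsilon=1/(2mt)\leq1/(2d)$ and $Z'=rZ_j$, with $r$ independent and uniform on $[1-\varepsilon,1]$. For $x\in F_j$, the density of $Z'$ at $rx$ is $\nu(x)/(\varepsilon\sigma_jb_jr^{d-1})$, and $r^{d-1}\geq1/2$. The bound $U\geq-\tau$ of Lemma~\ref{lem:weights} gives $\sup\nu\leq e^\tau\nu(0)\leq e^d\nu(0)$. By log-concavity,
\[
\nu(rx)\geq\nu(x)^r\nu(0)^{1-r}\geq e^{-\varepsilon d}\nu(x)\geq\nu(x)/2.
\]
So the density of $Z'$ is at most $N\nu$, with $N=16m^2t$. By (T4) and Jensen's inequality, $\E u(Z')-\E u(Z)\leq\psi\log(3N)$ for every $1$-Lipschitz $u$. By Kantorovich duality,
\[
W_1(Z',Z)\leq M/2,\qquad\text{where}\quad 1\leq M:=2\psi\log(3N)\leq C\log^{3/2}(2mt).
\]

\emph{Step 3: moving towards the bulk.} Both laws have finite second moments, so $W_q(Z',Z)\leq M$ for some $q>1$. Couple $Z'$ and $Z$ optimally for $W_q$, and set
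\[
\tilde Z=(1-\theta)Z'+\theta Z,\qquad\theta=\frac1{M\sqrt t}\leq1.
\]
By (T6), the law $\omega$ of $\tilde Z$ satisfies $D(\omega,\nu)\leq\log N$. Since $s_j(\tilde Z)\geq\theta s_j(Z)$, (T2) gives $\E\log s_j(\tilde Z)\geq\log(\theta b_j)-1$. Applying Jensen's inequality to~\eqref{eq:gibbs}, we obtain
\[
\E\log\beta_j(\tilde Z+G/\sqrt t)\geq\log\frac{\theta b_j}{2e\log(2N)}.
\]
Finally, $\E\lVert Z_j\rVert\leq2\E\lVert Z'\rVert\leq2(M+\sqrt d)$, so that
\[
\sqrt t\,\E\lVert\tilde Z-Z_j\rVert\leq\sqrt t\,\theta M+\frac{M+\sqrt d}{m\sqrt t}\leq C.
\]
By~\eqref{eq:lip}, replacing $\tilde Z$ by $Z_j$ lowers $\E\log\beta_j(\tilde Z+G/\sqrt t)$ by at most $C$. One more use of Jensen's inequality proves the lemma.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:lower}]
The facets not covered by Lemma~\ref{lem:key} contribute at most $1/2\leq\tau/2$ to $\tau=\sum_j\sigma_jb_j$. The two lemmas therefore give, for $t\geq1$,
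\[
\frac\tau{1+t}+(1+t)\tr\Delta_t\geq\frac{c\,\tau}{\sqrt t\,\log^{5/2}(2mt)}.
\]
Let $t_0=C_0\log^5(2m)$. If the universal constant $C_0$ is large enough, the right-hand side is at least $2\tau/t$ on $[t_0,2t_0]$. On this interval we thus have $\tr\Delta_t\geq\tau/(2t^2)$, and~\eqref{eq:mmse} gives $D\geq\tau/(8t_0)$.
\end{proof}

\section{Consequences for consistency}

\subsection{The minimal sample size}

In general, the KL divergence does not determine consistency, because the log-likelihood ratio fluctuates~\cite{BFMS,CD}. For convex sets these fluctuations can be controlled.

\begin{theorem}\label{thm:size}
Let $A$ be convex.
\begin{enumerate}
\item[(i)] If $g=g_A$ and $\log n\geq C\tau$, then $\E|\hat p/p-1|\leq Ce^{-c\sqrt{\log n}}$. In particular, if $\sup\tau<\infty$, then $\hat p$ is consistent for every $n\to\infty$, however $p$ and $d$ behave.
\item[(ii)] If $g$ is any Gaussian density and $\hat p$ is consistent, then $n\gg e^D$. In particular, if $A$ is an intersection of $m$ half-spaces, then eventually $\log n\geq c\tau/\log^5(2m)$.
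\end{enumerate}
\end{theorem}

\begin{proof}
(i) Theorem~\ref{thm:main} and Lemma~\ref{lem:weights} give the first bound below. The second is (T3) with $B=(I-\Sigma_A)^{1/2}$:
\begin{equation}\label{eq:envelope}
\log\ell_A\leq\tfrac32\tau+\tfrac12R^2,\qquad(\E R(Y_A)^q)^{1/q}\leq C(\sqrt\tau+q)\quad(q\geq1).
\end{equation}
As in~\cite{CD}, split each weight according to whether it exceeds $\sqrt n$. The lower part has second moment at most $\sqrt n$, and the upper part has mean $\P(\ell_A(Y_A)>\sqrt n)$. Hence
\[
\E|\hat p/p-1|\leq n^{-1/4}+2\,\P\big(R(Y_A)^2>\log n-3\tau\big).
\]
We conclude by Markov's inequality, with $q$ a small multiple of $\sqrt{\log n}$.

(ii) On $A$, the function $\log\ell_A$ is a polynomial of degree at most two. Let $Q=\log\ell_A(Y_A)-D(f|_A,g)$. This variable is centered, so
\[
\E|Q|=2\E[Q;Q\geq0]\leq2\big(\E Q^2\;\P(Q\geq0)\big)^{1/2}.
\]
By (T5), $\P(Q\geq0)\geq c$. Since $D(f|_A,g)\geq D$, we get $\P(\ell_A(Y_A)\geq e^D)\geq c$. The claims follow from~\eqref{eq:NSC} and~\eqref{eq:lower}, the case $\tau<1$ being trivial.
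\end{proof}

\subsection{Comparison with Monte Carlo}

When $\tau$ exceeds $L$, Theorem~\ref{thm:size}(i) asks for more samples than Monte Carlo. Even then, $g_A$ does no harm.

\begin{theorem}\label{thm:MC}
Let $A$ be convex and $g=g_A$. Then $\hat p$ is consistent whenever $\hat p^{\mathrm{MC}}$ is. More precisely:
\begin{enumerate}
\item[(i)] if $\sup K<\infty$, then $\hat p$ is consistent if and only if $np\to\infty$;
\item[(ii)] if $K\to\infty$ and $\eta>0$ is fixed, then $\hat p$ is consistent for $np\geq e^{-(1-\eta)K}$, and is not consistent for $np\leq e^{-(1+\eta)K}$.
\end{enumerate}
Moreover $K\geq(\sqrt{d+L}-\sqrt d)^2$, so case (ii) occurs for all convex sets as soon as $d\ll L^2$.
\end{theorem}

\begin{proof}
Since $\lambda-1-\log\lambda\geq(1-\lambda)^2/2$ on $(0,1]$, we have $\sum_i(1-\lambda_i)^2\leq4K$. So $\tau\leq2\sqrt{dK}$, and Theorem~\ref{thm:main} gives $L\leq K+2\sqrt{dK}$. This is the last claim.

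By Lemma~\ref{lem:weights}, $\log(p\ell_A)+K=-U+(R^2-\tau)/2$ on $A$. We have $\Var U(Y_A)\leq\lVert\mu_A\rVert^2\leq2K$. Let $\delta=e^{-2}(1+K)^{-1/2}$, and write $R(Y_A)^2=R_1+R_2$, where $R_1$ collects the eigendirections with $\lambda_i\geq\delta$. By (T1) and~\eqref{eq:gain} respectively,
\[
\Var R_1\leq4\sum_{\lambda_i\geq\delta}\frac{(1-\lambda_i)^2}{\lambda_i}\leq\frac{16K}\delta,\qquad\E R_2\leq\#\{i:\lambda_i<\delta\}\leq\frac{2K}{\log(1/\delta)-1}.
\]
Therefore
\[
\E\big|\log(p\ell_A(Y_A))+K\big|\leq\sqrt{2K}+2\sqrt{K/\delta}+\frac{2K}{\log(1/\delta)-1}.
\]
This is bounded in case (i) and is $o(K)$ in case (ii), so both cases follow from~\eqref{eq:NSC}. The first assertion follows by passing to subsequences.
\end{proof}

\section{Speed of convergence}

\subsection{When Monte Carlo takes over}

The rate in Theorem~\ref{thm:size}(i) is slower than any power of $n$. We now show that this is the true behavior when $A$ is unbounded in a direction along which it is rare.

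\begin{theorem}\label{thm:speed}
Let $A$ be convex and $g=g_A$, with $p\to0$ and $\sup\tau<\infty$. Assume that there are unit vectors $v$ and a constant $c_0>0$ such that $A+\R_+v\subset A$ and $\mu_A^\top v\geq c_0\sqrt L$. Then there are positive constants $c_1,C_1,C_2$, depending only on $c_0$ and $\sup\tau$, such that with probability tending to one,
\begin{equation}\label{eq:speed}
e^{-C_1\sqrt{\log n}-C_1(\log n)/L}\leq|\hat p/p-1|\leq e^{-c_1\sqrt{\log n}}.
\end{equation}
Consequently, if $np\to\infty$,
\[
\frac{|\hat p-p|}{|\hat p^{\mathrm{MC}}-p|}\Rightarrow
\begin{cases}0&\text{if }\log(np)\leq c_1\sqrt L,\\ \infty&\text{if }\log(np)\geq C_2\sqrt L.\end{cases}
\]
\end{theorem}

The half-space $\{x^\top u\geq\alpha\}$ with $\alpha\to\infty$ satisfies the assumptions with $v=u$. This proves the conjecture of~\cite{BFMS} and locates the regime in which it holds.

\begin{proof}
In this proof, constants may depend on $c_0$ and $\sup\tau$. The upper bound in~\eqref{eq:speed} follows from Theorem~\ref{thm:size}(i) and Markov's inequality.

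For the lower bound, let $a^2=v^\top(\Sigma_A^{-1}-I)v$. Applying (T2) to $U(Y_A)+\tau\geq0$ gives $\mu_A^\top\Sigma_A\mu_A\leq\tau^2$. By Cauchy--Schwarz, $\mu_A^\top v\leq\tau\sqrt{1+a^2}$. So eventually $a\geq c\sqrt L\geq1$ and $\mu_A^\top v\leq Ca$.

Let $S$ be the set of $y\in A$ at which $|U(y)|$, $R(y)$ and $|v^\top(y-\mu_A)|$ are all at most a constant, chosen so that $\P(Y_A\in S)\geq1/2$. For $w\geq1$, let $S_w=S+(w/a)v\subset A$. On $S_w$ we have $|R-w|\leq C$ and $|U|\leq Cw$, so Lemma~\ref{lem:weights} gives $|\log\ell_A-w^2/2|\leq Cw$. For $y\in S$,
\[
\frac{f(y+wv/a)}{f(y)}=\exp\Big(-\frac wa\,v^\top y-\frac{w^2}{2a^2}\Big)\geq e^{-Cw-Cw^2/L}.
\]
Hence, for some constant $C'$,
\[
\P(X\in S_w)=\E[1/\ell_A(Y_A);Y_A\in S_w]\geq\tfrac12e^{-w^2/2-C'w-C'w^2/L}.
\]
Define $w>0$ by $w^2/2+(C'+1)w+C'w^2/L=\log n$. Then $w\to\infty$ and $w\leq\sqrt{2\log n}$. Let $h=e^{w^2/2-Cw}$. We have $n\P(\ell_A(X)\geq h)\geq e^w/2\to\infty$, while $\P(\ell_A(X)\leq h/2)\geq1-2/h\to1$.

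Let $\kappa$ be the largest probability that $\ell_A(X)$ gives to an interval of length $h/4$. No such interval meets both $[0,h/2]$ and $[h,\infty)$, so $n(1-\kappa)\to\infty$. By the Kolmogorov--Rogozin inequality~\cite[Chapter~III]{Pet}, the sum $\sum_i\ell_A(X_i)$ falls in any given interval of length $h/4$ with probability at most $C(n(1-\kappa))^{-1/2}$. Thus $\P(|\hat p/p-1|\leq h/(8n))\to0$. Since $\log(n/h)\leq Cw+Cw^2/L$, this proves~\eqref{eq:speed}.

Finally, when $np\to\infty$, the variable $\sqrt{np}\,(\hat p^{\mathrm{MC}}/p-1)$ is asymptotically standard normal. It remains to compare $\frac12\log(np)$ with the exponents in~\eqref{eq:speed}, using $\log n=L+\log(np)$.
\end{proof}

\subsection{A scale mixture with bounded relative error}

The slow rate is due only to the tails of $g_A$, and the parameters $\mu_A$ and $\Sigma_A$ are enough to repair it. For convex $A$, let
\[
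\bar g_A=\int_0^1g_s\,\d s,\qquad g_s\text{ the density of }N\Big(\mu_A,\big((1-s)I+s\Sigma_A^{-1}\big)^{-1}\Big).
\]
We state the result for finite unions, which describe systems with several failure modes.

\begin{theorem}\label{thm:mixture}
Let $A=A_1\cup\dots\cup A_J$, where each $A_j$ is convex with positive probability and effective dimension at most $\tau_*$. Let $k=1+\tau_*/2$ and $g=J^{-1}\sum_j\bar g_{A_j}$. Then, for all $n$, $d$ and $p$,
\[
\E(\hat p/p-1)^2\leq J^2(Ck)^k/n.
\]
\end{theorem}

\begin{proof}
First let $J=1$. Since $\lambda+s(1-\lambda)\geq s^{1-\lambda}$,
\[
\frac{g_s}{g_A}=e^{(1-s)R^2/2}\prod_i\big(\lambda_i+s(1-\lambda_i)\big)^{1/2}\geq s^{k-1}e^{(1-s)R^2/2}.
\]
With~\eqref{eq:envelope}, this gives $g_s\geq e^{-3k}s^{k-1}e^{-sR^2/2}f|_A$. Integrating over $0\leq s\leq\min(1,k/R^2)$ yields $f|_A/\bar g_A\leq C^k(1+R^2/k)^k$. The moment bound in~\eqref{eq:envelope}, with $q=2k$, then gives $\int_Af^2/\bar g_A\leq(Ck)^kp^2$. In general,
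\[
\int_A\frac{f^2}g\leq J\sum_j\int_{A_j}\frac{f^2}{\bar g_{A_j}}\leq J^2(Ck)^kp^2.\qedhere
\]
\end{proof}

\section{Opening discussion: what remains without convexity?}

For arbitrary sets, the question of~\cite{BFMS} has a negative answer. Already for $d=1$, one can choose $a<1<b$ arbitrarily close to $1$ so that $A=\{a\leq|x|\leq b\}$ has $\Sigma_A=1$. Then $g_A=f$, although $p$ is arbitrarily small. In high dimension, $g_A$ can be much worse than $f$.

\begin{lemma}
For every $\kappa>1$ there is a sequence of sets $A$, each a union of two polyhedra, such that $p\to0$ and $\hat p$ is not consistent for $g=g_A$ and $n\leq p^{-\kappa}$.
\end{lemma}

\begin{proof}
Fix $a\in(0,1/2)$, put $\varepsilon=a^2$ and let $k\to\infty$. Let $A$ be the union of $A_1=[-a,a]^k\times\R^k$ and $A_2=\R^k\times[-a_k,a_k]^k$, where $a_k\to a$ is chosen so that $\P(Y\in A_2)/\P(Y\in A_1)=\varepsilon/(1-\varepsilon)$. The intersection has probability $o(p)$, and $L\leq Ck\log(1/\varepsilon)$.

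By symmetry, $\mu_A=0$ and $\Sigma_A=\operatorname{diag}(\lambda I,\lambda'I)$. The limit of $\lambda$ lies in $(\varepsilon,2\varepsilon)$ and that of $\lambda'$ lies in $(1-\varepsilon,1)$. So for large $k$, and for $y\in A$ with first block $y'$,
\[
\log\ell_A(y)\geq\tfrac k2\log(\lambda\lambda')+\tfrac12(1/\lambda-1)\lVert y'\rVert^2.
\]
The event $\{Y_A\in A_2\}$ has probability tending to $\varepsilon$, and given this event the first block is standard Gaussian. Hence $\log\ell_A(Y_A)\geq k(1/(4\varepsilon)-C\log(1/\varepsilon))$ with probability at least $\varepsilon-o(1)$. For small $\varepsilon$ this exceeds $\kappa L$, and~\eqref{eq:NSC} applies.
\end{proof}

A dimension-free bound does survive when the safe set, rather than the failure set, is convex. This covers series systems of linear components.

\begin{lemma}
If $\R^d\setminus A$ is convex and $p\leq1/4$, then $D\leq\frac12\log(L\det\Sigma_A)+C$.
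\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function, and write $p=1-\Phi(\alpha)$. The Landau--Shepp inequality~\cite{LS} states that $\P(Y\in sA)\leq1-\Phi(s\alpha)$ for $s\geq1$. Differentiating at $s=1$ gives $\E\lVert Y_A\rVert^2-d\geq\alpha\Phi'(\alpha)/p\geq\alpha^2$. Now~\eqref{eq:gain} can be written
\[
D=L+\tfrac12\log\det\Sigma_A-\tfrac12\big(\E\lVert Y_A\rVert^2-d\big),
\]
and $L\leq\alpha^2/2+\frac12\log L+C$ by the usual Gaussian tail bounds.
\end{proof}

Two quantitative questions are left open by Theorem~\ref{thm:main}. We expect the best constant in~\eqref{eq:upper} to be the half-space constant $\frac12\log(2\pi/e)$, which would strengthen the sharp bound of~\cite{OAI}. We also expect that $\log^5(2m)$ in~\eqref{eq:lower} can be replaced by $\log(2m)$, which the cube shows would be optimal.

\end{document}
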